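\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype,booktabs,array}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\title{Wick's theorem and positivity give the single-copy lower bound for tomography of mixed fermionic Gaussian states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rubin proved that adaptive single-copy tomography of mixed fermionic Gaussian states on $m$ modes takes $\Omega(m^3/\epsilon^2)$ copies at trace-distance error $\epsilon$. We give a short, self-contained proof. By Wick's theorem, the probability of a measurement outcome is affine in each row of the covariance matrix. Since it is also nonnegative, its logarithmic gradient along each row is bounded by a constant near the maximally mixed state. Assouad's argument on a cube of covariance matrices then gives the theorem. The proof lowers the constant in the denominator from $8{,}553{,}600$ to $36{,}000$, widens the accuracy range from $\epsilon\le1/3600$ to $\epsilon\le1/200$, and applies without change to measurements that are separable across the copies.
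\end{abstract}

\section{Introduction and main result}\label{sec:intro}

A fermionic Gaussian state on $m$ modes acts on a space of dimension $2^m$, but it has only $p=m(2m-1)$ parameters, the entries of its covariance matrix. Chen, Fanizza, Girardi, Lami, Mele, Walter and Witteveen \cite{CFGLMWW26} showed that learning it costs $\Theta(m^2/\epsilon^2)$ copies when these can be measured jointly, and asked whether the joint measurement can be avoided. Rubin \cite[Thm.~1.1]{Rub26a} showed that for mixed states it cannot: when $\epsilon\le1/3600$, an adaptive single-copy protocol needs more than $p^2/(8{,}553{,}600\,m\epsilon^2)$ copies. A matching $O(m^3/\epsilon^2)$ upper bound followed in \cite[Thm.~2.2]{Rub26c}.

We know of two earlier routes to the lower bound. The original one analyses the Fisher information and the trace-distance geometry of quadratic Gibbs states; it is extended to blocks of copies in \cite[Thm.~3.4]{Rub26b}. The other, in \cite[Rem.~9.7]{Rub26a} and \cite[Thm.~5.5]{Rub26b}, is a reduction from qudit tomography. It takes the block lower bound of \cite{KLMR26,CMMP26} as a black box and leaves the constants unspecified. This note gives a direct proof that needs the machinery of neither route.

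We write $\|X\|_1=\Tr|X|$ and $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. The Euclidean norm is $\|\cdot\|_2$, logarithms are natural, and $D(P\|Q)=\E_P\log(dP/dQ)$ is the classical relative entropy. A \emph{single-copy protocol} measures its copies in turn, each by an arbitrary POVM that may also act on fresh ancillas. The choice of POVM may depend on internal randomness and on all previous outcomes, and only classical data passes from one copy to the next. The output may be any density matrix.

\begin{theorem}\label{thm:main}
Let $m\ge1$ and $0<\epsilon\le1/200$. Suppose that, for every mixed fermionic Gaussian state $\rho$ on $m$ modes, a single-copy protocol given $N$ copies of $\rho$ returns $\hat\rho$ with $T(\hat\rho,\rho)\le\epsilon$ with probability at least $2/3$. Then
\begin{equation}\label{eq:main}
N>\frac{p^2}{36{,}000\,m\,\epsilon^2}\ \ge\ \frac{m^3}{36{,}000\,\epsilon^2}.
\end{equation}
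\end{theorem}

Call a measurement on $N$ copies \emph{separable} if it is a classical post-processing of a POVM whose effects are tensor products of $N$ positive operators, one for each copy.

\begin{corollary}\label{cor:sep}
Theorem~\ref{thm:main} remains true if the protocol may apply any separable measurement to its $N$ copies.
\end{corollary}

\paragraph{Results and comparison.}
Theorem~\ref{thm:main} has the model, loss and success probability of \cite[Thm.~1.1]{Rub26a}, and implies it for every $m$ and $\epsilon$ covered there. Corollary~\ref{cor:sep} also covers protocols that store each copy in its own register and revisit it in several rounds of local operations and classical communication. Table~\ref{tab:steps} shows what replaces each part of the original proof.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.15\textwidth}>{\raggedright\arraybackslash}p{0.45\textwidth}>{\raggedright\arraybackslash}p{0.32\textwidth}@{}}
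\toprule
Step & In \cite{Rub26a} & Here\\
\midrule
One copy & Covariance bound, Duhamel formula, spectrum of a commutator map (3.1--3.4) & Positivity of an affine function (Proposition~\ref{prop:score})\\[3pt]
Adaptivity & Chain rule for Fisher information (4.1) & $\log(1+x)\ge x-x^2$ (Lemma~\ref{lem:adaptive})\\[3pt]
Trace distance & Fourth and eighth moments, noncommutative H\"older estimates for the derivative of a matrix exponential (5.1--5.4) & Second and fourth moments of random signs (Lemma~\ref{lem:linear})\\[3pt]
Conclusion & Smooth prior, van Trees inequality, $99$-fold amplification (6.1--6.3) & Guessing signs from one run (Lemma~\ref{lem:assouad})\\
\bottomrule
\end{tabular}
\caption{The two proofs, step by step. Numbers in the middle column are statement numbers of \cite{Rub26a}.}
\label{tab:steps}
\end{table}

\paragraph{Mechanism and credit.}
Two observations shorten the proof. First, a Gaussian state is affine in a whole row of its covariance matrix, so the nonnegativity of probabilities already limits how fast they can vary (Section~\ref{sec:score}). Second, the hard states have parameters of norm $O(\epsilon)$, so in the decoding step they can be replaced by their linear parts at an affordable cost $O(\epsilon^2)$ (Section~\ref{sec:metric}). We have not seen either observation used for this theorem.

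The other ingredients are known. The final step is Assouad's method \cite{Ass83,Tsy09}. Acharya, Canonne, Sun and Tyagi \cite{ACST20} developed it for interactive protocols, and Acharya, Dharmavarapu, Liu and Yu \cite{ADLY25} used random sign perturbations to bound adaptive qudit tomography. The fourth-moment proof of Khintchine's inequality in Section~\ref{sec:metric} is classical and has the same role in \cite[Lemma~5.1]{Rub26a}. The cancellation in Section~\ref{sec:adaptive} is akin to the one Gill and Massar \cite{GM00} use for separable measurements.

The closest earlier use of our hard family is in a note of He \cite{He26} on testing against the maximally mixed state, which we know through its description in \cite[Sec.~1, Note added]{Rub26d}. According to that account, He puts independent signs on the covariance entries and uses that the state is affine in each single entry. The information bound there is taken from \cite[Prop.~3.4]{Rub26a}. Passing from entries to rows is what removes the need for that proposition.

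\paragraph{What is assumed.}
The proof uses Wick's formula as the definition of a Gaussian state, the normal form of a real antisymmetric matrix, and the scalar inequalities of H\"older, Jensen and Pinsker. No lemma of the tomography papers above is invoked. We have not optimised the constants.

\section{Setting and Wick's formula}\label{sec:setting}

Put $d=2^m$. The Majorana operators $c_1,\dots,c_{2m}$ are Hermitian operators on $\mathbb C^d$ with $c_ac_b+c_bc_a=2\delta_{ab}I$. Label the coordinates of $\gamma\in\R^p$ by the pairs $j=\{a,b\}\subset\{1,\dots,2m\}$, and let $\Gamma$ be the antisymmetric matrix with $\Gamma_{ab}=\gamma_{\{a,b\}}$ for $a<b$. By \emph{row $a$} we mean the $2m-1$ coordinates $\gamma_j$ with $j\ni a$. Define
\begin{equation}\label{eq:wick}
\rho_\gamma=\frac1d\sum_{|S|\text{ even}}\Pf(\Gamma_S)\,i^{|S|/2}c_S,
\qquad
L_\gamma=\frac1d\Big(I+\sum_{a<b}\Gamma_{ab}\,ic_ac_b\Big).
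\end{equation}
Here $S\subset\{1,\dots,2m\}$, $c_S$ is the product of the $c_a$ with $a\in S$ in increasing order, and $\Pf(\Gamma_S)$ is the Pfaffian of the principal submatrix, equal to $1$ for $S=\emptyset$. The first expression is Wick's formula: when $\rho_\gamma\ge0$, it is the Gaussian state with covariance matrix $\Gamma$ \cite{Bra05}. The second keeps only the terms with $|S|\le2$. Thus our parameters are covariance entries, whereas those of \cite{Rub26a} are the coefficients of a Hamiltonian. We need two standard facts.

\begin{lemma}[rows and normal form]\label{lem:wick}
\leavevmode
\begin{enumerate}
\item[(i)] For each $a$, the operator $\rho_\gamma$ is an affine function of row $a$ when the other coordinates are fixed.
\item[(ii)] For each $\gamma$ there are reals $\lambda_1,\dots,\lambda_m$ with $\sum_k\lambda_k^2=\|\gamma\|_2^2$ and an orthonormal basis, indexed by $s\in\{\pm1\}^m$, in which $\rho_\gamma$ and $L_\gamma$ are diagonal with respective entries
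\[
\frac1d\prod_k(1+\lambda_ks_k)\qquad\text{and}\qquad\frac1d\Big(1+\sum_k\lambda_ks_k\Big).
\]
\end{enumerate}
In particular, $\rho_\gamma$ is a Gaussian state for $\|\gamma\|_2\le1$, and it has full rank for $\|\gamma\|_2<1$.
\end{lemma}

\begin{proof}
(i) Each monomial of $\Pf(\Gamma_S)$ is a product over a perfect matching of $S$, and at most one pair of a matching contains $a$.

(ii) Choose a real orthogonal $O$ with $O\Gamma O^T=\bigoplus_k\lambda_k\begin{psmallmatrix}0&1\\-1&0\end{psmallmatrix}$. Comparing sums of squared entries gives $\sum_k\lambda_k^2=\|\gamma\|_2^2$. The operators $\tilde c_a=\sum_bO_{ab}c_b$ satisfy the Majorana relations. By the definition of the Pfaffian, the terms of $d\rho_\gamma$ with $|S|=2\ell$ add up to $(i/2)^\ell/\ell!$ times the full contraction of $\Gamma^{\otimes\ell}$ with the antisymmetrised product of $2\ell$ Majoranas. This contraction is unchanged when $(\Gamma,c)$ is replaced by $(O\Gamma O^T,\tilde c)$. After that replacement only the unions $S$ of pairs $\{2k-1,2k\}$ contribute, and
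\[
d\rho_\gamma=\prod_k(I+\lambda_kZ_k),\qquad dL_\gamma=I+\sum_k\lambda_kZ_k,\qquad Z_k=i\tilde c_{2k-1}\tilde c_{2k}.
\]
The $Z_k$ are commuting Hermitian involutions, and conjugation by $\tilde c_{2k}$ changes the sign of $Z_k$ alone. Their $2^m$ joint eigenspaces therefore have equal dimension, which must be one.
\end{proof}

\section{The score of a single outcome}\label{sec:score}

\begin{proposition}[positivity bounds the score]\label{prop:score}
Let $M\ge0$ be a nonzero operator on $\mathbb C^d$ and put $q(\gamma)=\Tr(M\rho_\gamma)$. If $\|\gamma\|_2\le r<1$, then $q(\gamma)>0$ and
\begin{equation}\label{eq:score}
\sum_{j\ni a}\big(\partial_j\log q(\gamma)\big)^2\le\frac1{(1-r)^2}\quad\text{for every }a,
\qquad
\sum_j\big(\partial_j\log q(\gamma)\big)^2\le\frac m{(1-r)^2}.
\end{equation}
\end{proposition}

\begin{proof}
We have $q(\gamma)>0$ because $\rho_\gamma$ has full rank. Fix $a$, and let $g_j=\partial_jq(\gamma)$ for $j\ni a$ and $g_j=0$ otherwise. If $g\ne0$, put $v=-(1-r)g/\|g\|_2$. Then $\|\gamma+v\|_2\le1$ and $v$ is supported on row $a$, so Lemma~\ref{lem:wick} gives
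\[
0\le q(\gamma+v)=q(\gamma)+g\cdot v=q(\gamma)-(1-r)\|g\|_2 .
\]
This is the first inequality. Summing it over the $2m$ values of $a$ counts each pair twice and gives the second.
\end{proof}

\begin{remark}
For $\gamma=0$ and a density matrix $M=\sigma$, the second inequality reads $\sum_{a<b}\Tr(\sigma\,ic_ac_b)^2\le m$. This is the starting point of \cite{Rub26a}, where the mechanism is credited to King, Gosset, Kothari and Babbush \cite{KGKB25}. The argument above treats the origin and the rest of the ball at once.
\end{remark}

\section{Adaptive and separable protocols}\label{sec:adaptive}

The transcript $y$ of a protocol lists its internal randomness and all its outcomes, so the output is a function of $y$. An effect on a copy and a fresh ancilla induces an effect on the copy alone; let $M_{t,y}$ be the one observed at step $t$. Suppose the protocol is fed the states $\sigma_1,\dots,\sigma_N$, which need not be equal. Multiplying the conditional probabilities of the steps shows that the transcript has the law
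\begin{equation}\label{eq:product}
\prod_{t=1}^N\Tr(M_{t,y}\sigma_t)\;\nu(dy),\qquad M_{t,y}\ge0,\quad M_{t,y}\ne0,
\end{equation}
where neither $\nu$ nor the $M_{t,y}$ depend on the inputs. For discrete outcomes, $\nu$ is the law of the internal randomness times counting measure, and zero effects are omitted. For general outcomes, take $M_{t,y}$ to be the density of the POVM of step $t$ with respect to its outcome law on $I/d$, and $\nu$ to be the law of the transcript on maximally mixed inputs. Formula \eqref{eq:product} is all that we use about the measurements.

Fix $0<r\le1/10$. The hard instances are the states $\rho_\gamma$ with $\gamma$ in the cube
\[
C=\{-\delta,+\delta\}^p,\qquad\delta=r/\sqrt p .
\]
Every $\gamma\in C$ has norm $r$, so these are mixed Gaussian states. Write $\gamma^j$ for $\gamma$ with the sign of coordinate $j$ reversed, and $Q_\gamma$ for the law of the transcript on $N$ copies of $\rho_\gamma$.

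\begin{lemma}[sign flips are hard to detect]\label{lem:adaptive}
For every $\gamma\in C$, we have $\sum_jD(Q_\gamma\|Q_{\gamma^j})\le5mN\delta^2$.
\end{lemma}

\begin{proof}
Since $\rho_\gamma$ is affine in the coordinate $\gamma_j$,
\[
x_{tj}(y):=\frac{\Tr(M_{t,y}\rho_{\gamma^j})}{\Tr(M_{t,y}\rho_\gamma)}-1=-2\gamma_j\,\partial_j\log\Tr(M_{t,y}\rho_\gamma).
\]
Proposition~\ref{prop:score} therefore gives, for all $t$ and $y$,
\[
|x_{tj}|\le\frac{2\delta}{1-r}<\frac12,\qquad\sum_jx_{tj}^2\le\frac{4m\delta^2}{(1-r)^2}\le5m\delta^2 .
\]
By \eqref{eq:product}, $(1+x_{tj})\,Q_\gamma$ is the law of the transcript when copy $t$ alone is replaced by $\rho_{\gamma^j}$. It has total mass one, so $\E_{Q_\gamma}x_{tj}=0$. Using \eqref{eq:product} again, and $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$,
\[
D(Q_\gamma\|Q_{\gamma^j})=-\sum_{t=1}^N\E_{Q_\gamma}\log(1+x_{tj})\le\sum_{t=1}^N\E_{Q_\gamma}x_{tj}^2 .
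\]
Summing over $j$ proves the claim.
\end{proof}

\section{From trace distance to parameter distance}\label{sec:metric}

The states $\rho_\gamma$ and $\rho_{\gamma'}$ need not commute, and we never compare them directly. Each of the two differences below is diagonalised by a single application of Lemma~\ref{lem:wick}.

\begin{lemma}[linearisation]\label{lem:linear}
For $\gamma,\gamma'\in\R^p$ with $\|\gamma\|_2\le1$,
\begin{equation}\label{eq:linear}
\|\rho_\gamma-L_\gamma\|_1\le\|\gamma\|_2^2,\qquad\|L_\gamma-L_{\gamma'}\|_1\ge\|\gamma-\gamma'\|_2/\sqrt3 .
\end{equation}
\end{lemma}

\begin{proof}
Let $s$ be uniform on $\{\pm1\}^m$ and put $u=\|\gamma\|_2^2\le1$. By Lemma~\ref{lem:wick}(ii), $\|\rho_\gamma-L_\gamma\|_1=\E|R|$, where $R=\sum_{|A|\ge2}\prod_{k\in A}\lambda_ks_k$ and $A$ ranges over subsets of $\{1,\dots,m\}$. The monomials $\prod_{k\in A}s_k$ are orthonormal, so
\[
(\E|R|)^2\le\E R^2=\prod_k(1+\lambda_k^2)-1-u\le e^u-1-u\le u^2 .
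\]
For the second inequality, note that $L_\gamma-L_{\gamma'}=L_{\gamma-\gamma'}-I/d$. With $\lambda_k$ now the values belonging to $\gamma-\gamma'$, the trace norm of this operator is $\E|X|$, where $X=\sum_k\lambda_ks_k$. We have $\E X^2=\|\gamma-\gamma'\|_2^2$ and $\E X^4=3(\E X^2)^2-2\sum_k\lambda_k^4$. H\"older's inequality gives
\[
(\E X^2)^3\le(\E|X|)^2\,\E X^4\le3\,(\E|X|)^2(\E X^2)^2,
\]
and hence $\E X^2\le3(\E|X|)^2$.
\end{proof}

\section{The Assouad step and proof of the theorem}\label{sec:assouad}

Draw $\gamma$ uniformly from $C$, and then draw the transcript $y$ from $Q_\gamma$. For an estimator $\hat\gamma(y)\in C$, let $h$ be the fraction of coordinates in which $\hat\gamma$ differs from $\gamma$. Then $\|\hat\gamma-\gamma\|_2^2=4r^2h$.

\begin{lemma}[Assouad's bound]\label{lem:assouad}
Every such estimator satisfies $2\,\E h\ge1-\sqrt{5mNr^2/(2p^2)}$.
\end{lemma}

\begin{proof}
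Fix $\gamma$ and $j$, and let $A=\{y:\hat\gamma_j(y)\ne\gamma_j\}$. Coordinate $j$ is guessed wrongly on $A$ if the parameter is $\gamma$, and on the complement of $A$ if it is $\gamma^j$. Pinsker's inequality states that $|P(A)-Q(A)|\le\sqrt{D(P\|Q)/2}$ for all probability measures $P,Q$ \cite[Lemma~2.5]{Tsy09}. So the two error probabilities add up to
\[
Q_\gamma(A)+1-Q_{\gamma^j}(A)\ge1-\sqrt{D(Q_\gamma\|Q_{\gamma^j})/2}.
\]
Average over uniform $\gamma$ and $j$. The left side becomes $2\,\E h$, because $\gamma^j$ is also uniform for each $j$. By Lemma~\ref{lem:adaptive} the average divergence is at most $5mN\delta^2/p=5mNr^2/p^2$. Concavity of the square root finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $r=20\epsilon\le1/10$. Let $\hat\gamma$ minimise $\|\hat\rho-L_{\gamma'}\|_1$ over $\gamma'\in C$, with ties broken in a fixed order. When the protocol succeeds, the first inequality in \eqref{eq:linear} gives
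\[
\|\hat\rho-L_{\hat\gamma}\|_1\le\|\hat\rho-L_\gamma\|_1\le2\epsilon+r^2\le r/5,
\]
so $\|L_{\hat\gamma}-L_\gamma\|_1\le2r/5$. The second inequality then gives $4r^2h\le3(2r/5)^2$, that is, $h\le3/25$. The protocol fails with probability at most $1/3$, and $h\le1$ always, so
\[
\E h\le\frac23\cdot\frac3{25}+\frac13=\frac{31}{75}<\frac5{12}.
\]
By Lemma~\ref{lem:assouad} this forces $5mNr^2/(2p^2)>1/36$. Therefore
\[
N>\frac{p^2}{90\,m\,r^2}=\frac{p^2}{36{,}000\,m\,\epsilon^2},
\]
and $p\ge m^2$ completes \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
Let the transcript consist of the outcome of the underlying POVM, whose effects are $M_{1,y}\otimes\dots\otimes M_{N,y}$, and the randomness of the post-processing. Its law has the form \eqref{eq:product}, so the same proof applies.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Origin of the exponent.}
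A row of a hard covariance matrix contains $2m-1$ unknown signs, each of size $\delta\asymp\epsilon/m$. By Proposition~\ref{prop:score}, one copy contributes relative entropy $O(\delta^2)$ to the whole row, while guessing the signs with constant advantage takes a constant amount per sign. This accounts for the $m/\delta^2\asymp m^3/\epsilon^2$ copies.

\paragraph{What is not recovered.}
The longer argument of \cite{Rub26a} also compares trace distance with parameter distance for arbitrarily close pairs of states. Lemma~\ref{lem:linear} has an additive error and does not give that comparison, which the theorem does not need. The upper bounds and bosonic results of \cite{Rub26a}, and the block bounds of \cite{Rub26b}, are outside the scope of this note.

\end{document}
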